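# Worst-Case SCNR Loss of Kronecker-Structured Covariance Estimation for Polarization Radar in Clutter Plus Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much output signal-to-clutter-plus-noise ratio (SCNR) a Kronecker-structured covariance matrix (CM) estimate must lose when Kronecker-structured clutter is received in white noise. Let $\kappa>1$ bound the condition number of the polarization CM, and let $n\ge2$ be the smaller of the two factor dimensions. In the worst case over CMs and separable steering vectors, the best Kronecker filter loses a factor between $n/\theta$ and $1+(n-1)/\theta$, where

$$\theta=\sum_{j\in\mathbb Z}\operatorname{sech}\frac{j\operatorname{arccosh}\sqrt\kappa}{n-1}.$$

The bounds differ by less than one, and their ratio tends to one as $\kappa\to\infty$, uniformly in $n$. The lower bound applies to every Kronecker estimator and every sample size. If one estimate must serve all targets, the worst-case loss is exactly $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. In contrast, with unlimited training and a large space-time dimension, the robust shrinkage Kronecker estimator (RSKE) can lose a factor approaching $(1+\kappa)^2/(4\kappa)$ for every choice of its shrinkage factors. We also find the exact worst-case loss for any number of Kronecker factors when their condition numbers are unrestricted.

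## I. Introduction

Adaptive detection in sea clutter requires an estimate of the covariance matrix (CM) of the interference, usually from few and heavy-tailed samples. The sample covariance matrix needs about twice as many samples as dimensions [2]. Tyler's estimator [3] copes with heavy tails, and its shrinkage versions [4] remain usable with fewer samples.

In polarization radar, the clutter CM is modeled as the Kronecker product of a space-time CM and a polarization CM. Robust estimators with this structure are studied in [5]–[7]. Xie et al. [1] add one shrinkage factor to each Kronecker factor and obtain the robust shrinkage Kronecker estimator (RSKE). They give two rules for tuning it and report gains in the signal-to-clutter-plus-noise ratio (SCNR).

The model in [1] omits thermal noise on the grounds that the clutter-to-noise ratio (CNR) is high. However, a Kronecker product plus the identity is generally not a Kronecker product, and for low-rank clutter its inverse depends on the noise at every CNR. This causes a loss that training cannot remove. Its size tells us how far the RSKE can be improved without giving up the structure.

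Several works are close to this question. The Kronecker filters of [8] are analyzed for targets outside the clutter subspaces, where they become lossless as the noise vanishes. A Kronecker product of two diagonally loaded matrices is used for beamforming in [9]. The cost of a separability restriction in signal reconstruction is studied in [10], and condition-optimal Kronecker preconditioners are studied in [11].

The filtering problem is also equivalent to rank-one approximation for a Sylvester equation. For that equation, optimal shifts of the alternating direction implicit (ADI) method are classical [12], and their relation to optimal low-rank solutions is studied in [13], [14]. One ADI step and the Kantorovich inequality bound the loss by a quantity of order $\sqrt\kappa$, where $\kappa$ is the condition number of the polarization CM. Singular value estimates [15] suggest that logarithmic growth is possible for a given target. We know of no earlier result that gives the constant, the dependence on the dimension, or a matching example.

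### A. Contributions

Write $\mathcal K(c)=(1+c)^2/(4c)$. We show the following.

1. Our main result, Proposition 3, determines the worst-case loss of the best Kronecker filter to within an additive gap smaller than one, for all $\kappa$ and all dimensions. For $\kappa\le9$ we obtain the exact value. As $\kappa\to\infty$, the loss tends to $n$ if the smaller dimension $n$ is fixed, and it is asymptotic to $(\log\kappa)/(2\pi)$ if $n/\log\kappa\to\infty$.
2. We give a single-patch example in which the loss of the RSKE approaches at least $\mathcal K(\kappa)$ for all shrinkage factors, as the training size, the space-time dimension and the clutter power grow. We compare this with the exact optimum $\mathcal K(\sqrt\kappa)$ for target-independent estimates.
3. For any number of factors with unrestricted condition numbers, we show that the worst-case loss is the width of a product of chains.

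### B. Organization

Section II gives the model and treats the RSKE and other target-independent estimates. Section III treats the best Kronecker filter. Section IV evaluates the bounds, and Section V concludes. The proofs are in the appendices.

## II. Kronecker Estimates in the Presence of Noise

### A. Signal Model

Let $q\ge2$ and $p\ge2$ be the space-time and polarization dimensions. As in the simulations of [1], the training samples are i.i.d. copies of $y=\sqrt\tau\,u_c+u_n$. The texture $\tau\ge0$, the speckle $u_c\sim\mathcal{CN}(0,A\otimes B)$ and the noise $u_n\sim\mathcal{CN}(0,I)$ are independent, and $\mathbb E\tau=1$. Here $A\succeq0$ is $q\times q$ and $B\succ0$ is $p\times p$. The CM and the nonzero steering vector are

$$R=A\otimes B+I,\qquad s=a\otimes b. \tag{1}$$

Let $\lambda_-\le\lambda_+$ and $t_-\le t_+$ be the extreme eigenvalues of $A$ and $B$, and let $b_\pm$ be orthonormal eigenvectors of $B$ for $t_\pm$.

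A filter $w$ has SCNR $|w^Hs|^2/(w^HRw)$, whose maximum is $s^HR^{-1}s$. We measure its loss by

$$\ell(w)=\frac{(w^HRw)(s^HR^{-1}s)}{|w^Hs|^2}\ge1. \tag{2}$$

For $w=\hat R^{-1}s$, this is the reciprocal of the normalized SCNR used in [1]. Any estimate $\hat R=\hat A\otimes\hat B$ produces the *Kronecker filter* $w=\hat A^{-1}a\otimes\hat B^{-1}b$.

We use two elementary facts. First, the Kantorovich inequality [16] states that for $M,\hat M\succ0$ and $v=\hat M^{-1}b$,

$$\max_{b\ne0}\frac{(v^HMv)(b^HM^{-1}b)}{|v^Hb|^2}=\mathcal K\big(\operatorname{cond}(\hat M^{-1/2}M\hat M^{-1/2})\big). \tag{3}$$

Second, if $a$ is a unit eigenvector of $A$ with eigenvalue $\lambda$, then $R\succeq aa^H\otimes M_\lambda$ with $M_\lambda=I+\lambda B$. Hence, for all $u$ and $v$,

$$\ell(u\otimes v)\ge\frac{(v^HM_\lambda v)(b^HM_\lambda^{-1}b)}{|v^Hb|^2}. \tag{4}$$

### B. Loss of the RSKE

Reshape the $L$ samples into $p\times q$ matrices $Y_l$. Put $P=\hat B^{-1}$, $Q=(\hat A^T)^{-1}$ and $d_l=\operatorname{Tr}(PY_lQY_l^H)$. The stationarity equations of the penalized likelihood of [1] are

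$$Q^{-1}=(1-\rho_{st})\frac qL\sum_{l=1}^L\frac{Y_l^HPY_l}{d_l}+\rho_{st}I, \tag{5a}$$

$$P^{-1}=(1-\rho_p)\frac pL\sum_{l=1}^L\frac{Y_lQY_l^H}{d_l}+\rho_pI. \tag{5b}$$

The next example has one clutter patch, and a target that differs from it only in polarization.

**Proposition 1.** *Let $q\ge3$, $A=\varepsilon aa^H$ with $\|a\|=1$ and $\varepsilon>0$, and $b=(b_++b_-)/\sqrt2$. Put*

$$\delta=\min\left\{\frac1{(1-\rho_{st})q},\ \frac{12+4\varepsilon t_+}{q-2}\right\}.$$

*Almost surely as $L\to\infty$, the filter given by any positive-definite solution of (5) satisfies*

$$\ell\ge\big(1-6p(p+1)\delta-o(1)\big)\,\mathcal K\!\left(\frac{1+\varepsilon t_+}{1+\varepsilon t_-}\right). \tag{6}$$

*The $o(1)$ term is uniform over $(\rho_{st},\rho_p)\in[0,1)^2$ and over the solutions.*

*Proof:* See Appendix A.

**Remark 1.** Fix $B$ with condition number $\kappa$, and let $q,\varepsilon\to\infty$ with $\varepsilon=o(q)$. The bound (6) tends to $\mathcal K(\kappa)$ for every tuning rule, including the two rules of [1] and an oracle. If $\rho_{st}$ stays away from one, the restriction $\varepsilon=o(q)$ is unnecessary. The cause is that the noise-only dimensions dominate (5b) and pull $\hat B$ toward a multiple of $I$. Shrinkage pulls it in the same direction.

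### C. The Best Target-Independent Estimate

Define

$$g(\lambda)=\frac{1+\lambda t_+}{1+\lambda t_-},\qquad \chi=\frac{g(\lambda_+)}{g(\lambda_-)}. \tag{7}$$

Then $1\le\chi\le\operatorname{cond}(B)$. If $A$ is singular, $\chi\to\operatorname{cond}(B)$ as $\lambda_+\to\infty$.

**Proposition 2.** *For every $A\succeq0$ and $B\succ0$,*

$$\min_{\hat A,\hat B\succ0}\ \max_{a,b\ne0}\ \ell\big(\hat A^{-1}a\otimes\hat B^{-1}b\big)=\mathcal K(\sqrt\chi). \tag{8}$$

*The minimum is attained by $\hat A=I+t_0A$ and $\hat B=I+\lambda_0B$ for suitable $t_0\in[t_-,t_+]$ and $\lambda_0\in[\lambda_-,\lambda_+]$.*

*Proof:* See Appendix B.

The upper bound in (8) is the one-step ADI bound [12]. The lower bound shows that no other Kronecker estimate does better, even when only separable targets are considered.

## III. Loss of the Best Kronecker Filter

### A. Two Factors

We now allow the estimate to depend on the target and on the true CM. Define

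$$\Lambda=\min_{u,v}\ell(u\otimes v),\qquad \Lambda^\star(\kappa)=\sup\Lambda, \tag{9}$$

where the supremum is over $A\succeq0$, $B\succ0$ with $\operatorname{cond}(B)\le\kappa$, and nonzero $a,b$. Every Kronecker estimator has loss at least $\Lambda$, for every sample size and every realization of the data.

For a unit vector $v$, the best $u$ is proportional to $(I+(v^HBv)A)^{-1}a$, and the symmetric statement holds for $v$. Thus $\Lambda$ is attained by diagonally loading the two noise-free factors; compare [13], [14].

For $\kappa>1$, let $n=\min(p,q)$ and

$$D=\operatorname{arccosh}\sqrt\kappa,\qquad h=\frac D{n-1},\qquad\theta=\sum_{j\in\mathbb Z}\operatorname{sech}(jh). \tag{10}$$

**Proposition 3.** *For all $p,q\ge2$ and $\kappa>1$,*

$$\frac n\theta\ \le\ \Lambda^\star(\kappa)\ \le\ 1+\frac{n-1}\theta. \tag{11}$$

*Proof:* See Appendices C and D.

The bounds differ by $1-1/\theta<1$. We have

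$$\max\{1,\pi/h\}\le\theta\le1+\pi/h,$$

by Poisson summation on the left and comparison with an integral on the right. The ratio of the bounds in (11) is therefore at most $1+\pi/D$, whatever $n$ is.

**Corollary 1.** *The following hold for $n\ge2$ and $\kappa>1$.*

1. *$(1/n+\pi/D)^{-1}\le\Lambda^\star(\kappa)\le\min\{n,\,1+D/\pi\}$. As $\kappa\to\infty$, we have $\Lambda^\star\to n$ for fixed $n$, and $\Lambda^\star\sim(\log\kappa)/(2\pi)$ if $n/\log\kappa\to\infty$.*
2. *$\Lambda^\star(\kappa)=\mathcal K(\sqrt\kappa)$ for $\kappa\le9$, and $\Lambda^\star(\kappa)\ge2(1-\kappa^{-1/2})$ for $\kappa\ge9$.*

*Proof:* Part 1 follows from (11) and the bounds on $\theta$. Part 2 is proved at the end of Appendix C.

**Remark 2.** The examples can be realized by the clutter-patch model of [1] with one antenna. Let $\psi(t)=a^H(I+tA)^{-1}a$, and let $(t_j,b_j)$ be the eigenpairs of $B$. Then

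$$\Lambda=\frac{\sum_j|b_j^Hb|^2\,\psi(t_j)}{\max_{\|v\|=1}|v^Hb|^2\,\psi(v^HBv)}.$$

So $\Lambda$ depends on $(A,a)$ only through $\psi$, continuously and independently of its scale.

The example for Corollary 1(2) uses one zero and one large eigenvalue of $A$. It is realized by a single strong patch and a target in its Doppler main lobe, where the fraction of $\|a\|^2$ along the patch takes every value in $[0,1]$.

For the example in (11), put the patches on the DFT grid and the target halfway between two bins. As $q\to\infty$, its energy fractions tend to $\pi^{-2}(i+\frac12)^{-2}$, $i\in\mathbb Z$. Disjoint blocks of bins can therefore carry energies in approximately any prescribed proportions. Give each block the required eigenvalue and let the powers in the other bins tend to infinity. The bound $p/\theta$ is then approached as $q\to\infty$.

**Remark 3.** Appendix C also gives a result on Sylvester equations $XZ+ZY=ab^H$ with Hermitian $X,Y$ whose spectra lie in $[1,k]$. The best rank-one approximation of $Z$ in the energy norm captures at least the fraction $(1+\frac{\log k}{2\pi})^{-1}$ of its squared norm. Over all dimensions, the constant $2\pi$ cannot be increased.

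### B. More Than Two Factors

One may also separate space from time, or split an array into subarrays. Let

$$R=I+A_1\otimes\cdots\otimes A_d,\qquad s=a_1\otimes\cdots\otimes a_d,$$

where $A_k\succeq0$ has size $n_k$. Let $\Lambda$ be the least loss of a filter $u_1\otimes\cdots\otimes u_d$.

**Proposition 4.** *The supremum of $\Lambda$ over all $A_k\succeq0$ and nonzero $a_k$ equals the largest coefficient $W$ of*

$$\prod_{k=1}^d(1+z+\cdots+z^{n_k-1}).$$

*Proof:* See Appendix E.

For example, $W=\binom d{\lfloor d/2\rfloor}$ when all $n_k=2$. For $N_s$ antennas, $p$ polarizations and at least $N_s+p-1$ pulses, $W=pN_s$.

## IV. Numerical Results

Table I evaluates the formulas for $n=p=3$. No simulation is involved. The first row uses the polarization CM from the simulations of [1], whose eigenvalues are approximately $1.527$, $0.160$ and $0.083$. The RSKE column is the limit in Remark 1. The last column combines (8), (11) and Corollary 1(2).

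**Table I. Loss in dB**

| $\kappa$ | RSKE example, $\mathcal K(\kappa)$ | Best target-independent estimate, worst case | Best Kronecker filter, worst case |
|---|---|---|---|
| $18.4$ | 7.1 | 2.1 | 1.85 to 2.13 |
| $10^2$ | 14.1 | 4.8 | 2.55 to 2.90 |
| $10^4$ | 34.0 | 14.1 | 3.62 to 4.04 |

For the polarization CM of [1], a Kronecker estimate can thus improve on the large-dimension worst case of the RSKE by about 5 dB. No Kronecker estimate can bring the worst case below 1.85 dB.

## V. Conclusions

Thermal noise imposes an SCNR loss on Kronecker-structured CM estimates that persists at high CNR. In the worst case, the loss is asymptotically at least linear in $\kappa$ for the RSKE. It is of order $\sqrt\kappa$ for the best target-independent estimate and at most logarithmic for the best target-dependent one. Removing it requires a non-Kronecker filter, such as the exact inverse of (1), which needs only the eigendecompositions of the two factors [17].

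Our upper bounds assume known factors, while the lower bounds in Propositions 2–4 hold for any amount of training. The exact value of $\Lambda^\star(\kappa)$ inside the interval (11) remains open for $\kappa>9$.

## Appendix A: Proof of Proposition 1

By unitary equivariance, assume that $a$ is the first coordinate vector. The last $q-1$ columns of $Y_l$ then form a matrix $W_l$ of i.i.d. standard complex Gaussians. Write

$$Q=ff^H+\operatorname{diag}(0,Q_0),$$

where $f$ is the first column of $Q$ divided by $\sqrt{Q_{11}}$, and $Q_0\succ0$ is the Schur complement. Define

$$\eta_l=\frac{\|P^{1/2}Y_lf\|^2}{d_l},\qquad V_l=\frac{P^{1/2}W_lQ_0W_l^HP^{1/2}}{\operatorname{Tr}(PW_lQ_0W_l^H)},$$

and let $\bar\eta$ be the sample mean of the $\eta_l$.

For Hermitian $J$ with $\|J\|\le1$, both $\eta_l$ and $\operatorname{Tr}(JV_l)$ are bounded ratios of Hermitian forms in $Y_l$. Their subgraphs are positivity sets of functions from a finite-dimensional vector space. They therefore form VC classes and satisfy the strong law uniformly in $(P,Q,J)$ [18, Secs. 2.4 and 2.6]. We may thus replace their sample means by expectations at fixed parameters, with a uniform $o(1)$ error.

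*Step 1: $\bar\eta\le\delta+o(1)$.* Since $f^HQ^{-1}f=1$, equation (5a) gives

$$1=(1-\rho_{st})q\,\bar\eta+\rho_{st}\|f\|^2.$$

Hence $\bar\eta\le1/((1-\rho_{st})q)$. If $\rho_{st}\le1/2$, this is at most $2/q$ and the claim follows.

If $\rho_{st}>1/2$, then (5a) gives $Q\preceq2I$ and $\operatorname{Tr}Q=q$. So $\|f\|^2\le2$, $Q_0\preceq2I$ and $\operatorname{Tr}Q_0\ge q-2$. Scale $P$ to unit trace, which leaves $\eta_l$ unchanged. At fixed parameters,

$$\mathbb E\|P^{1/2}Y_lf\|^2\le2(1+\varepsilon t_+).$$

The variable $T=\operatorname{Tr}(PW_lQ_0W_l^H)$ is a sum of independent exponentials with means at most 2. Its mean is $\bar T\ge q-2$ and its variance is at most $2\bar T$. Splitting on the event $T<\bar T/2$ and using Chebyshev's inequality gives

$$\mathbb E\eta_l\le\frac{8+4(1+\varepsilon t_+)}{q-2}.$$

*Step 2: $\hat B$ is nearly scalar.* Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $P$, with eigenvalues proportional to $1=r_1\ge\dots\ge r_p=r$. Put $J=v_1v_1^H-v_pv_p^H$. By (5b),

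$$\frac1L\sum_l\frac{P^{1/2}Y_lQY_l^HP^{1/2}}{d_l}=\frac{I-\rho_pP}{(1-\rho_p)p}.$$

The right side has nonpositive inner product with $J$. The $l$th summand is $(1-\eta_l)V_l$ plus a positive semidefinite matrix of trace $\eta_l$. Therefore

$$\frac1L\sum_l\operatorname{Tr}(JV_l)\le2\bar\eta.$$

At fixed parameters, the variables $\xi_i=v_i^HW_lQ_0W_l^Hv_i$ are i.i.d. Let $Z=\sum_{1<i<p}r_i\xi_i$. Exchanging $\xi_1$ and $\xi_p$ in the negative term gives

$$\mathbb E\operatorname{Tr}(JV_l)=\mathbb E\left[\frac{\xi_1}{\xi_1+r\xi_p+Z}-\frac{r\xi_1}{r\xi_1+\xi_p+Z}\right]\ge(1-r^2)\,\mathbb E\frac{\xi_1\xi_p}{(\sum_i\xi_i)^2}.$$

Diagonalize $Q_0$ and condition on the column norms of $W_l$ in that basis. Then $\xi/\sum_i\xi_i$ is a convex combination of independent uniform points of the simplex. The mixed moment of two distinct coordinates is $1/(p(p+1))$ for the same point and $1/p^2$ for different points. So the last expectation is at least $1/(p(p+1))$, and

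$$1-r\le1-r^2\le2p(p+1)\delta+o(1).$$

*Step 3: the loss.* Scale $P$ to have largest eigenvalue one, and put $v=Pb$. Then $\|v-b\|\le1-r$ and $|v^Hb|\le1$. Since $\|M_\varepsilon\|\le2b^HM_\varepsilon b$, the triangle inequality gives

$$v^HM_\varepsilon v\ge\big(1-2\sqrt2(1-r)\big)\,b^HM_\varepsilon b.$$

Finally, $(b^HM_\varepsilon b)(b^HM_\varepsilon^{-1}b)=\mathcal K(\operatorname{cond}M_\varepsilon)$. Now (4) and $4\sqrt2<6$ give (6). ∎

## Appendix B: Proof of Proposition 2

Fix $\hat B$. Let $c_\lambda=\operatorname{cond}(\hat B^{-1/2}M_\lambda\hat B^{-1/2})$ and $\gamma=b_+^H\hat Bb_+/b_-^H\hat Bb_-$. Comparing Rayleigh quotients at $b_\pm$ gives

$$c_{\lambda_+}\ge g(\lambda_+)/\gamma,\qquad c_{\lambda_-}\ge\gamma/g(\lambda_-).$$

One of these condition numbers is therefore at least $\sqrt\chi$. Take $a$ to be the corresponding eigenvector of $A$. Then (3) and (4) prove the lower bound.

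For the upper bound, let $g^*(t)=(1+\lambda_+t)/(1+\lambda_-t)$, so that $g^*(t_+)/g^*(t_-)=\chi$. Choose $\lambda_0$ and $t_0$ with

$$g(\lambda_0)^2=g(\lambda_-)g(\lambda_+),\qquad g^*(t_0)^2=g^*(t_-)g^*(t_+).$$

The eigenvalues of $\hat R^{-1}R$ are values of

$$\phi(\lambda,t)=\frac{1+\lambda t}{(1+t_0\lambda)(1+\lambda_0t)}.$$

This function is monotone in each variable separately, so its extremes on $[\lambda_-,\lambda_+]\times[t_-,t_+]$ occur at corners. The corner values satisfy

$$\phi_{++}=\phi_{--}=\sqrt\chi\,\phi_{+-}=\sqrt\chi\,\phi_{-+}.$$

Applying (3) to $R$ and $\hat R$ completes the proof. ∎

## Appendix C: Proof of Proposition 3

### A. A Symmetric Form of the Problem

Let $k=e^{2D}$, so that $\mathcal K(k)=\kappa$. Diagonalize $A$ and $B$, and move a scalar between them so that $t_-=2/(k+1)$. Their eigenvalues can then be written as

$$\lambda_i=\frac{k-x_i}{x_i-1},\quad x_i\in(1,k],\qquad t_j=\frac{y_j+1}{y_j+k},\quad y_j\in[1,k],$$

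and all such values are admissible. Direct calculation gives

$$1+\lambda_it_j=\frac{(k-1)(x_i+y_j)}{(x_i-1)(y_j+k)}.$$

A diagonal Kronecker change of variables preserves the loss and the separability of $w$ and $s$. We may therefore take

$$R=X\otimes I+I\otimes Y,\qquad X=\operatorname{diag}(x_i),\quad Y=\operatorname{diag}(y_j).$$

By continuity, allowing $x_i=1$ does not change the supremum. The two factors now play the same role, so we assume that $Y$ has size $n$.

Let $\mu_i$ and $\nu_j$ be the squared moduli of the entries of $a$ and $b$. Put

$$F(\alpha)=\sum_i\frac{\mu_i}{x_i+\alpha},\qquad G(\beta)=\sum_j\frac{\nu_j}{y_j+\beta}.$$

The optimal SCNR is $O=\sum_j\nu_jF(y_j)$. If $S$ is the best SCNR of a Kronecker filter, then $\Lambda=O/S$.

**Lemma 1.** $\displaystyle S=\max_{\alpha\in[1,k]}\ \min_{\beta\in[1,k]}\ (\alpha+\beta)F(\alpha)G(\beta)$.

*Proof:* For $v\ne0$, let $\bar\alpha=v^HYv/\|v\|^2\in[1,k]$. Optimizing over $u$ gives the SCNR $F(\bar\alpha)|v^Hb|^2/\|v\|^2$. By Cauchy–Schwarz, this is at most $(\bar\alpha+\beta)F(\bar\alpha)G(\beta)$ for every $\beta\in[1,k]$, with equality if $v=(Y+\beta I)^{-1}b$. This proves that $S$ is at most the stated value.

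Conversely, fix $\alpha$. Let $\beta$ minimize $(\alpha+\beta)G(\beta)$ on $[1,k]$, and take $v=(Y+\beta I)^{-1}b$. The derivative of the minimized function at $\beta$ is $(\bar\alpha-\alpha)\|v\|^2$. There are three cases.

- If $\beta$ is interior, then $\bar\alpha=\alpha$.
- If $\beta=1$, then $\bar\alpha\ge\alpha$, and $(z+1)F(z)$ is nondecreasing in $z$.
- If $\beta=k$, then $\bar\alpha\le\alpha$, and $(z+k)F(z)$ is nonincreasing in $z$.

In each case, $S\ge(\bar\alpha+\beta)F(\bar\alpha)G(\beta)\ge(\alpha+\beta)F(\alpha)G(\beta)$. ∎

For a measure $m$ with masses $m_j\ge0$ at points $z_j$, write

$$|m|=\sum_jm_j,\qquad U(z)=\sum_jm_j\operatorname{sech}(z-z_j),\qquad\mathcal E(m)=\sum_jm_jU(z_j).$$

Appendix D proves the following.

**Lemma 2.** *If $m$ has at most $n$ atoms, all in $[0,D]$, then $2|m|-\mathcal E(m)\le1+(n-1)/\theta$.*

### B. The Upper Bound

By Lemma 1, for each $j$ there is $\beta_j\in[1,k]$ with $S\ge(y_j+\beta_j)F(y_j)G(\beta_j)$. Define

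$$M_{ij}=\frac{\nu_j}{(y_j+\beta_i)G(\beta_i)},\qquad m_j=M_{jj}.$$

Then $\Lambda\le\sum_jm_j$, and each row of $M$ sums to one. The bound $\sum_jm_j$ is a Shtarkov sum [19]. We estimate it by geometric symmetrization, a device also used for spectral radii [20]. Pairing $(i,j)$ with $(j,i)$ and using the arithmetic–geometric mean inequality gives

$$\sum_im_i=\sum_{i,j}m_iM_{ij}\ge\sum_{i,j}m_im_j\sqrt{\frac{(y_i+\beta_i)(y_j+\beta_j)}{(y_j+\beta_i)(y_i+\beta_j)}}. \tag{12}$$

Put $z_j=\frac14\log(y_j\beta_j)\in[0,D]$. Using $\sinh\xi\sinh\zeta\le\sinh^2\frac{\xi+\zeta}2$, which holds for all real $\xi,\zeta$, we obtain

$$\begin{aligned}(y_j+\beta_i)(y_i+\beta_j)-(y_i+\beta_i)(y_j+\beta_j)&=(y_i-y_j)(\beta_i-\beta_j)\\&\le4\sqrt{y_i\beta_iy_j\beta_j}\,\sinh^2(z_i-z_j)\\&\le(y_i+\beta_i)(y_j+\beta_j)\sinh^2(z_i-z_j).\end{aligned}$$

The square root in (12) is therefore at least $\operatorname{sech}(z_i-z_j)$, so $|m|\ge\mathcal E(m)$. Thus

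$$\Lambda\le|m|\le2|m|-\mathcal E(m),$$

and Lemma 2 gives the upper bound in (11).

### C. The Lower Bound

Given $m$ with at most $n$ atoms in $[0,D]$, take $x_j=y_j=e^{2z_j}$ and $\mu_j=\nu_j=m_je^{z_j}$. Give any remaining coordinates zero weight. Then $O=\mathcal E(m)/2$, and $2\alpha F(\alpha)G(\alpha)=U(z)^2/2$ at $\alpha=e^{2z}$. Taking $\beta=\alpha$ in Lemma 1 gives

$$\Lambda^\star(\kappa)\ge\frac{\mathcal E(m)}{\max_{0\le z\le D}U(z)^2}. \tag{13}$$

Let $r=e^{-h}$ and $z_j=jh$ for $0\le j\le n-1$. Give mass $1/(1-r)$ to each endpoint and mass one to each interior point. Then $|m|=n+2r/(1-r)$. For $z\in[0,D]$,

$$U(z)=\sum_{j\in\mathbb Z}\operatorname{sech}(z-jh)-\Delta(z)-\Delta(D-z), \tag{14}$$

where

$$\Delta(z)=\sum_{i\ge1}\big[\operatorname{sech}(z+ih)-r^i\operatorname{sech}z\big].$$

For $z\ge0$ we have $r^i\operatorname{sech}z\le\operatorname{sech}(z+ih)\le2r^i\operatorname{sech}z$. Hence

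$$0\le\Delta(z)\le\frac r{1-r}\operatorname{sech}z.$$

By Poisson summation, the periodic sum in (14) has positive Fourier coefficients. It is therefore at most $\theta$, with equality at each $z_j$. So $U\le\theta$ on $[0,D]$. By the symmetry of $m$,

$$\mathcal E(m)=\theta|m|-2\sum_jm_j\Delta(z_j)\ge\theta|m|-\frac{2r}{1-r}U(0)\ge n\theta.$$

Substitution in (13) gives $\Lambda^\star\ge n/\theta$. ∎

For Corollary 1(2), put unit masses at $0$ and $D$. With $c=\cosh D=\sqrt\kappa$ and $\xi=\cosh(z-D/2)\ge1$,

$$\mathcal E(m)=2+\frac2c,\qquad U(z)^2=\frac{8(c+1)\xi^2}{(2\xi^2+c-1)^2}.$$

The maximum of $U^2$ is $8/(c+1)$ for $c\le3$ and $(c+1)/(c-1)$ for $c\ge3$. So (13) gives $\mathcal K(c)$ and $2(1-1/c)$, respectively. Proposition 2 supplies the matching upper bound for $c\le3$. This example uses only the extreme eigenvectors of $B$, so it applies to every $B$ with condition number $\kappa$. ∎

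## Appendix D: Proof of Lemma 2

We first prove a weighted form of the optimality of equally spaced points on a circle. The interpolation argument is that of Cohn and Kumar [21]. We include it to show that it allows weights.

**Lemma 3.** *Let $f(z)=\sum_{l\in\mathbb Z}\operatorname{sech}(z+lD)$. For $N$ real points $z_i$ and weights $w_i\ge0$,*

$$\sum_{i,j}w_iw_jf(z_i-z_j)\ge\frac{(\sum_iw_i)^2}{N}\sum_{j=0}^{N-1}f(jD/N). \tag{15}$$

*Proof:* The case $N=1$ is an equality, so let $N\ge2$. The product formula

$$\operatorname{sech}z=\prod_{j\ge1}\left(1+\frac{4z^2}{(2j-1)^2\pi^2}\right)^{-1}$$

shows that $\operatorname{sech}z=\mathbb Ee^{-cz^2}$, where $c>0$ is a sum of independent exponential variables. Since (15) is linear in $f$, it suffices to prove it for a periodized Gaussian.

By Poisson summation and Jacobi's triple product, a periodized Gaussian is a positive multiple of

$$\Phi(t)=\prod_{j\ge1}(1+2r^{2j-1}t+r^{4j-2}),\qquad t=\cos(2\pi z/D),$$

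for some $r\in(0,1)$. All derivatives of $\Phi$ are nonnegative on $[-1,1]$.

Let $\xi_1\le\dots\le\xi_{N-1}$ be the numbers $\cos(2\pi j/N)$, $1\le j<N$, with multiplicity. Let $H$ be the Hermite interpolant of $\Phi$ at these nodes, of degree at most $N-2$. Every node other than $-1$ is double, so the remainder formula gives $H\le\Phi$ on $[-1,1]$. By Newton's formula, $H$ is a nonnegative combination of the polynomials

$$\Pi_k(t)=\prod_{j\le k}(t-\xi_j),\qquad0\le k\le N-2.$$

We claim that each $\Pi_k(\cos\varphi)$ has nonnegative cosine coefficients. For $0\le k<N$, the Gaussian binomial theorem gives

$$T_k(\omega):=\prod_{j=1}^k\big(1+\omega e^{\mathrm i\pi(2j-k-1)/N}\big)=\sum_{l=0}^k\omega^l\prod_{j=1}^l\frac{\sin((k-j+1)\pi/N)}{\sin(j\pi/N)},$$

which has positive coefficients. When $N-k$ is odd, the roots of $T_k$ are the $k$ roots of $\omega^N=1$ nearest to $-1$. Consequently, for $1\le k\le N-2$,

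$$(2\omega)^k\,\Pi_k\!\left(\frac{\omega+\omega^{-1}}2\right)=\begin{cases}T_k(\omega)^2,&N-k\text{ odd},\\T_{k-1}(\omega)T_{k+1}(\omega),&N-k\text{ even}.\end{cases}$$

This proves the claim. Thus $H(\cos\varphi)=\sum_{l\le N-2}h_l\cos l\varphi$ with all $h_l\ge0$.

Let $\sigma=\Phi(1)-H(1)\ge0$. Each kernel $\cos l(\varphi_i-\varphi_j)$ is positive semidefinite, so

$$\sum_{i,j}w_iw_j\Phi\!\left(\cos\frac{2\pi(z_i-z_j)}D\right)\ge h_0\Big(\sum_iw_i\Big)^2+\sigma\sum_iw_i^2\ge\Big(h_0+\frac\sigma N\Big)\Big(\sum_iw_i\Big)^2.$$

Averaging $H(\cos\varphi)$ over $N$ equally spaced angles gives $Nh_0+\sigma=\sum_{j=0}^{N-1}\Phi(\cos(2\pi j/N))$. This proves (15). ∎

We now prove Lemma 2. Since $\mathcal E(m)\ge|m|^2\operatorname{sech}D$, the functional $2|m|-\mathcal E(m)$ attains its maximum $C\ge1$. Let a maximizer have positive masses at $z_1<\dots<z_k$, where $k\le n$. Differentiating in the masses gives $U(z_j)=1$ for every $j$, so $C=|m|$.

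If $k=1$, then $C=1$ and we are done. Otherwise $z_1=0$ and $z_k=D$, because dilating the points lowers $\mathcal E$. We will use

$$\operatorname{sech}(\xi+\zeta)\le\operatorname{sech}\xi\,\operatorname{sech}\zeta\qquad(\xi,\zeta\ge0). \tag{16}$$

With $c=\operatorname{sech}z_2<1$, the equations $U(0)=U(z_2)=1$ and (16) give $1-m_1\le c(1-cm_1)$. Hence $m_1\ge1/(1+c)>1/2$. In the same way, $m_k>1/2$.

Place copies of $m$ end to end along the line, and subtract a unit mass at each multiple of $D$. This gluing is modeled on one-point unions in the theory of magnitude [22]. The result is a positive periodic measure $w$. It has at most $n-1$ atoms and total mass $C-1$ per period.

We claim that the potential of $w$ is at most one at each of its atoms $z\in[0,D]$. The central copy contributes $U(z)=1$. Pair every other copy with the unit mass subtracted at its endpoint nearest to $[0,D]$. For the copy on $[lD,(l+1)D]$ with $l\ge1$, inequality (16) gives

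$$\sum_jm_j\operatorname{sech}(lD+z_j-z)\le\operatorname{sech}(lD-z)\,U(0)=\operatorname{sech}(lD-z).$$

So this pair contributes at most zero. The copies on the left are treated in the same way, using $U(D)=1$. This proves the claim.

The energy of $w$ per period is therefore at most $C-1$. By Lemma 3 with $N=n-1$, adding zero weights if necessary, it is at least $\theta(C-1)^2/(n-1)$. Hence $C-1\le(n-1)/\theta$. ∎

## Appendix E: Proof of Proposition 4

By continuity, assume that all $A_k\succ0$. Diagonalize them with increasing eigenvalues. Coordinates are indexed by $i\in\prod_k\{0,\dots,n_k-1\}$, ordered componentwise, and we write $|i|=\sum_ki_k$. Then $R=\operatorname{diag}(1+c(i))$, where $c$ is a positive nondecreasing product function. The optimal SCNR is

$$O=\sum_i\frac{|s(i)|^2}{1+c(i)}.$$

*Upper bound.* By the theorem of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk [23], the index set can be partitioned into $W$ chains. One chain contributes at least $O/W$. Extend it to a maximal chain.

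This maximal chain raises coordinate $k$ from $j$ to $j+1$ exactly once. Let $\gamma_{k,j}$ be the factor by which $1+c$ grows at that step. Following the greedy construction of Edmonds [24], define the product function

$$\phi(i)=(1+c(0))\prod_k\prod_{j<i_k}\gamma_{k,j}.$$

It equals $1+c$ on the chain. It is also at least $1+c$ everywhere. To see this, reach $i$ from $0$ by making the necessary steps in the order used by the chain. Each step starts at a point no larger than the chain's point before the same step. The function $c\mapsto(1+\eta c)/(1+c)$ is nondecreasing for $\eta\ge1$, so the step multiplies $1+c$ by at most $\gamma_{k,j}$.

The filter $w(i)=s(i)/\phi(i)$ is separable and satisfies $w^HRw\le w^Hs$. Its SCNR is therefore at least $\sum_i|s(i)|^2/\phi(i)\ge O/W$.

*Lower bound.* Choose a level $|i|=r$ containing $W$ indices. For $T>1$, take $c(i)=T^{2(|i|-r)}$ and $s(i)=T^{(|i|-r)/2}$. After a diagonal Kronecker change of variables, $s$ is the all-ones vector and

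$$R=\operatorname{diag}\big(T^{|i|-r}+T^{r-|i|}\big).$$

Thus $O\to W/2$ as $T\to\infty$.

Let $w_T$ be a best separable filter of unit norm. Its SCNR is at least $1/2$, which a coordinate vector on level $r$ achieves. So $w_T^HRw_T$ is bounded, and every limit point of $w_T$ is supported on level $r$. A limit point is separable, so its support is a product set. A product set contained in one level is a single point.

Since $R\succeq2I$, the SCNR of $w_T$ is at most $|w_T^Hs|^2/2$, which tends to $1/2$. Hence $\Lambda\to W$. ∎
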